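\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nmed}{N_{\mathrm{med}}}
\newcommand{\Nmax}{N_{\mathrm{max}}}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\last}{last}

\begin{document}

\title{The number of extreme solutions of the balanced $p$-median and $p$-maxian problems on a tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The balanced $p$-median and $p$-maxian problems divide a tree into $p$ connected districts and use a parameter $\lambda$ to weigh a distance objective against the largest load. We ask how many partitions are needed to have an optimal one for every $\lambda$. Lengths, weights and service times are arbitrary positive numbers, and a maxian facility lies outside the district that it serves. For each fixed $p\ge2$ and both problems, we construct trees with at most $n$ vertices that need $\Omega(n^{\lceil p/2\rceil})$ partitions. We prove that $O(n^{\lceil p/2\rceil}\log^4n)$ partitions suffice for the maxian problem, and also for the median problem when $p$ is odd. For the median problem with even $p\ge4$, our upper bound is larger by a factor of $n$.
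\end{abstract}

\section{Introduction}

A system of facilities is judged both by its distances to the clients and by the work that falls on its busiest server. Fathali and Zaferanieh \cite{FZ18} combined these criteria in the balanced $p$-median and $p$-maxian problems. They give weight $\lambda$ to the distance objective and weight $1-\lambda$ to the largest load. A planner seldom knows $\lambda$ in advance, and in \cite{FZ18} each test problem is solved for several values of it. The reported solutions change only a few times. In this paper we study how often the solution can change in the worst case.

Without the balancing term both problems are easy on a tree with $n$ vertices. Tamir \cite{T96} solved the $p$-median problem in $O(pn^2)$ time, and Gavish and Sridhar \cite{GS95} solved the $2$-median problem in $O(n\log n)$ time. Burkard et al.\ \cite{BFK07} solved the $p$-maxian problem in linear time. Berman et al.\ \cite{BDTW09} studied the largest load as an objective in itself. Other trade-offs between distance and equity on trees were treated by Agnetis et al.\ \cite{AMP02} and by Lejeune and Prasad \cite{LP13}. The algorithms of \cite{FZ18} are for $p=2$ and obtain the districts by deleting an edge. For general $p$, edge deletion gives $\binom{n-1}{p-1}$ candidate partitions.

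The number of solutions needed to cover all values of a parameter is a basic quantity in parametric optimization; see the survey of Nemesch et al.\ \cite{NRTW25}. It equals the number of extreme nondominated points of the bi-objective problem. Up to a constant factor, it is also the number of weighted sum problems solved by the method of Eisner and Severance \cite{ES76}. The closest earlier lower bound that we know is due to Carstensen \cite{C83}. She constructed $0$--$1$ programs for which this number is exponential in the square root of the number of variables. For the balanced problems with fixed $p$, we know of no earlier bound except the trivial upper bound $O(n^{p-1})$.

Let $\Nmed(p,n)$ and $\Nmax(p,n)$ be the worst-case numbers of extreme points of the two problems. Districts are connected, service times are arbitrary, and each maxian facility lies outside its own district. We prove that, for fixed $p\ge2$,
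\begin{align*}
\Omega(n^{\lceil p/2\rceil})&\le \Nmax(p,n)\le O(n^{\lceil p/2\rceil}\log^4n),\\
\Omega(n^{\lceil p/2\rceil})&\le \Nmed(p,n)\le O(n^{\lfloor p/2\rfloor+1}\log^4n).
\end{align*}
This determines the exponent for the maxian problem for every $p$, and for the median problem for every odd $p$. The lower bounds hold for the running time of any method that lists optimal solutions for all $\lambda$, and they use no complexity assumption. For $p=2,3$ they show that a constant fraction of all edge deletions may be needed. For large $p$ the upper bounds show that roughly the square root of their number is enough.

Section 2 defines the problems, and Section 3 gives two tools for the constructions. The lower bounds for the median and maxian problems are proved in Sections 4 and 5. The upper bounds are proved in Section 6.

\section{Problem definition}

Let $T=(V,E)$ be a tree with positive edge lengths and distance function $d$. Each vertex $v$ has a weight $w_v>0$ and a service time $t_v>0$. Its \emph{load} is $z_v=w_vt_v$. Since the service times are arbitrary, we treat weights and loads as independent data. For numbers indexed by the elements of a set, we write $w(S)=\sum_{v\in S}w_v$, and so on. Let $Z=z(V)$.

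Let $p\ge2$. A \emph{$p$-partition} $P$ is obtained by deleting $p-1$ edges. The vertex sets of its components are called \emph{districts}. The cost of a district $C$ is
\[
c(C)=\min_{x\in V}\sum_{v\in C}w_vd(v,x)
\qquad\text{or}\qquad
c(C)=-\max_{x\in V\setminus C}\sum_{v\in C}w_vd(v,x)
\]
in the median and the maxian problem, respectively. The minimum is always attained in $C$. The restriction $x\notin C$ follows \cite[Section 2 and Lemma 2]{FZ18}. Different districts may use facilities at the same vertex. Put
\[
c(P)=\sum_{C\in P}c(C),\qquad L(P)=\max_{C\in P}z(C).
\]
Both balanced problems then take the form
\begin{equation}\label{prob}
\min_P\ \lambda c(P)+(1-\lambda)L(P),\qquad 0\le\lambda\le1.
\end{equation}
For $0<\lambda<1$ this is equivalent to minimizing $c+\mu L$, where $\mu=(1-\lambda)/\lambda$.

A point of a finite set $Y\subset\mathbb R^2$ is \emph{extreme} if, for some $\mu>0$, it is the unique minimizer of $c+\mu L$ over $(c,L)\in Y$. The extreme points correspond to the linear pieces of the concave function $\mu\mapsto\min_Y(c+\mu L)$ on $(0,\infty)$. This gives the following facts.
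\begin{itemize}
\item[(E1)] Different extreme points have different second coordinates.
\item[(E2)] For each $\mu>0$, some minimizer is extreme.
\item[(E3)] The set $Y+Y'=\{y+y':y\in Y,\ y'\in Y'\}$ has at most $|Y|+|Y'|$ extreme points, since its function is the sum of those of $Y$ and $Y'$.
\end{itemize}

The extreme points of an instance are those of the set of all points $(c(P),L(P))$. Their number is the size of a smallest family of partitions that contains an optimal solution of (\ref{prob}) for every $\lambda$. We denote its maximum over trees with at most $n$ vertices by $\Nmed(p,n)$ or $\Nmax(p,n)$. For $p=2$, the load difference $2L-Z$ is used in \cite{FZ18} in place of $L$. This does not change the number of extreme points.

The following example shows that the whole nondominated set can be as large as edge deletion allows.

\begin{exam}\label{pareto}
Take a star whose center has a very large weight and load. For $1\le i\le n-2$, leaf $i$ has edge length $1$, weight $2^i$ and load $2^n-2^i$. One more leaf has edge length $2$, weight $1$ and load $1$. Cut off a set $J$ of $p-1$ leaves of the first kind. In both problems $c+w(J)$ and $L-w(J)$ are independent of $J$. Every partition that cuts off the last leaf has a larger value of $L$. Hence there are at least $\binom{n-2}{p-1}$ nondominated points.
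\end{exam}

\section{Placing partitions on a parabola}

In our instances many partitions tie at $\mu=1$. We break the ties by adding to the cost a small multiple of the square of the load. The first lemma states what is needed. It also allows zero data during the construction.

\begin{lem}\label{perturb}
Let the lengths, weights and loads of a tree be polynomials in $\eps$ that are nonnegative for small $\eps\ge0$. Suppose that there are a family $\mathcal G$ of $p$-partitions, integers $q(P)$ for $P\in\mathcal G$, a constant $D$ and a polynomial $\alpha(\eps)$ with the following properties.
\begin{itemize}
\item[(a)] If $P\in\mathcal G$, then $c(P)+L(P)=\alpha(\eps)+\eps q(P)^2+O(\eps^2)$ and $L(P)=D+q(P)+O(\eps)$.
\item[(b)] If $P\notin\mathcal G$, then $c(P)+L(P)\ge\alpha(0)+1$ at $\eps=0$.
\end{itemize}
Then some instance with positive data on the same tree has at least as many extreme points as $q$ has distinct values.
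\end{lem}

\begin{proof}
Add $\eps^2$ to every length, weight and load. This changes each $c(P)$ and $L(P)$ by $O(\eps^2)$. Let $q_0$ be a value of $q$, and take $\mu=1-2\eps q_0$. For $P\in\mathcal G$,
\[
c(P)+\mu L(P)=\alpha(\eps)-\eps(2q_0D+q_0^2)+\eps(q(P)-q_0)^2+O(\eps^2).
\]
For $P\notin\mathcal G$ the left side is at least $\alpha(0)+1-O(\eps)$. So for small $\eps>0$, every optimal partition lies in $\mathcal G$ and has $q(P)=q_0$. By (E2) there is an extreme point with load $D+q_0+O(\eps)$. There are finitely many values $q_0$, so one $\eps$ serves for all of them and makes these loads distinct.
\end{proof}

The leaves that are cut off from a star contribute additively to the load. We therefore need many sets on which the square of an additive function is itself additive.

A \emph{squaring system} of size $k\ge0$ and length $\ell\ge0$ consists of a finite set $I$ of items, integers $s_i,r_i$ and rationals $\sigma_i$ for $i\in I$, a positive integer $\eta$ and a rational $\kappa$. Put $u_i=\eta s_i+r_i$. A $k$-element set $J\subseteq I$ is \emph{admissible} if $0\le s(J)\le\ell$. We require
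\begin{align}
|r(J)|&\le\eta/8&&\text{for every $k$-element set $J$},\label{S1}\\
u(J)^2&=\sigma(J)+\kappa s(J)^2&&\text{for every admissible $J$}.\label{S2}
\end{align}
The \emph{values} of the system are the distinct numbers $u(J)$ for admissible $J$.

The next construction uses the evaluation and interpolation scheme of Toom's multiplication method \cite{T63}. It also uses the classical device of merging integer equations into one \cite{R74}.

\begin{lem}\label{system}
Let $k\ge0$ and $m\ge1$. There is a squaring system of size $k$ of each of the following kinds:
\begin{itemize}
\item[(i)] with length $0$ and at least $m^{\lceil k/2\rceil}$ values, where all $s_i=0$ if $k\le1$;
\item[(ii)] if $k\ge1$, with length at most $m-1$ and at least $m^{\lfloor k/2\rfloor+1}$ values.
\end{itemize}
In both cases $|I|\le m(2^k-1)$, $\eta\ge8m$, and every $u_i$ is a multiple of $m$.
\end{lem}

\begin{proof}
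The last two properties are obtained at the end, by multiplying $\eta$ and all $r_i$ by $8m$, and $\kappa$ and all $\sigma_i$ by $(8m)^2$. For $k=0$ take $I=\emptyset$, which has the single value $0$.

Let $k\ge1$, and let $\nu$ be an integer with $0\le2\nu\le k$. The items are the integer pairs $(j,\xi)$ with $0\le j<k$ and $0\le\xi<m2^j$. For a $k$-element set $J$, let $\chi_j(J)$ be the number of its items with first entry $j$, and let $\xi_j(J)$ be the sum of their second entries. Put
\[
b_i(J)=\sum_{j=0}^{i}(-1)^{i-j}\binom ij\xi_j(J),\qquad 0\le i<k.
\]
These functions are \emph{additive}, that is, each is a sum of integers attached to the items of $J$. Call $J$ \emph{consistent} if
\begin{equation}\label{cons}
\chi_j(J)-\chi_0(J)=0\quad(0<j<k),\qquad b_i(J)=0\quad(\nu<i<k).
\end{equation}
A consistent set has one item for each $j$. By Newton's interpolation formula it equals $\{(j,F(j)):0\le j<k\}$, where
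\[
F(X)=\sum_{i=0}^{\nu}b_i(J)\binom Xi.
\]
Let $\varphi_0,\varphi_1,\dots$ be the left sides in (\ref{cons}), and let $M$ be an integer larger than all $|\varphi_l(J)|$. The additive function $\tau=\sum_lM^l\varphi_l$ vanishes exactly on the consistent sets. For $k=1$ there are no equations, and $\tau=0$.

Every vector $(b_0,\dots,b_\nu)\in\{0,\dots,m-1\}^{\nu+1}$ comes from a consistent set, because then $0\le F(j)\le(m-1)2^j$. Choose an integer $\theta\ge k$ so large that $\binom\theta{i+1}\ge m\binom\theta i$ for $i<\nu$. These vectors then give $m^{\nu+1}$ distinct numbers $F(\theta)$.

Let $Q_0,\dots,Q_{k-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,k-1$, and put $\sigma_{(j,\xi)}=Q_j(\theta)\xi^2$. The polynomial $F^2-\sum_jF(j)^2Q_j$ has degree at most $k$ and vanishes at all $k$ nodes. It is zero if $2\nu<k$. If $2\nu=k$, its coefficient of $X^k$ is $(b_\nu/\nu!)^2$. Hence every consistent $J$ satisfies
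\begin{equation}\label{toom}
F(\theta)^2=\sigma(J)+\kappa b_\nu(J)^2,
\end{equation}
where $\kappa=0$ if $2\nu<k$, and $\kappa=(\nu!)^{-2}\prod_{j<k}(\theta-j)$ if $2\nu=k$.

For (i) take $\nu=\lceil k/2\rceil-1$, $\ell=0$, $s=\tau$ and $r=\sum_{i\le\nu}\binom\theta ib_i$. Choose $\eta$ large enough for (\ref{S1}). The admissible sets are the consistent ones, and on them $u(J)=F(\theta)$. Since $\kappa=0$, (\ref{toom}) gives (\ref{S2}). For odd $k$ this also proves (ii).

For (ii) with even $k$, take $\nu=k/2$, $\ell=m-1$ and
\[
s=b_\nu+M'\tau,\qquad \eta=\binom\theta\nu,\qquad r=\sum_{i<\nu}\binom\theta ib_i,
\]
where $M'=m+\max_J|b_\nu(J)|$. The admissible sets are the consistent sets with $0\le b_\nu<m$. On them $s(J)=b_\nu(J)$ and $u(J)=F(\theta)$, so (\ref{toom}) gives (\ref{S2}). Finally, $r(J)=O(\theta^{\nu-1})$ as $\theta$ grows, so (\ref{S1}) holds for large $\theta$.
\end{proof}

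\section{Balanced $p$-median problem on a tree}

In this section $p-2$ deleted edges choose a set $J$ of leaves from a squaring system. Two districts have nearly equal loads, and they penalize $s(J)>0$ and $s(J)<0$, respectively. The last deleted edge separates these two districts and adds a further digit $a$ to the load $u(J)$. It also moves a median, and this produces the term $2au(J)$ of $(u(J)+a)^2$.

We use the criterion of Goldman \cite{G71}: a vertex is a $1$-median of a tree if every component left by its removal has at most half of the total weight.

\begin{thm}\label{medlow}
If $p\ge2$ and $n\ge2^p$, then $\Nmed(p,n)\ge\lfloor n/2^p\rfloor^{\lceil p/2\rceil}$.
\end{thm}

\begin{proof}
Let $m=\lfloor n/2^p\rfloor$ and $k=p-2$, and take the system of Lemma \ref{system}(i).

\emph{The tree.} There is a hub $o$ of weight $0$, and each item is a leaf adjacent to $o$. There are also two paths $g_0,g_1,\dots,g_{m-1},o$ and $o=y_0,y_1,\dots,y_m$. The number of vertices is at most $m(2^k+1)+1\le n$. In the table, the length of a vertex is that of its edge towards $o$.
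\[
\begin{array}{l|c|c|c}
\text{vertex}&\text{length}&\text{weight}&\text{load}\\ \hline
i\in I&1-2\eps m&G+u_i-\eps\sigma_i&A-u_i-\eta s_i\\
g_0&2\eps&m\omega&0\\
g_j,\ 0<j<m&2\eps&\omega&0\\
y_j,\ 0<j<m&0&2\omega&\text{see (\ref{medloads})}\\
y_m&1/(2\omega)&2m\omega&\text{see (\ref{medloads})}
\end{array}
\]
The loads of $y_1,\dots,y_m$ and $o$ are determined by
\begin{equation}\label{medloads}
\begin{split}
z(\{y_{a+1},\dots,y_m\})&=D-\eta/2-a+\eps\phi(a)\qquad(0\le a<m),\\
Z&=2D-\eta/2+kA,
\end{split}
\end{equation}
where $\phi$ is defined below. The constants $G,\omega,A,D$ are chosen in this order, each sufficiently large. In particular, for small $\eps$ all data are nonnegative and $w(I)\le\omega$. Put $B=w(I)-kG$ and $\alpha=m-1+B+D$.

\emph{Regular partitions.} Let $J$ be a $k$-element set of items and let $0\le a<m$. The \emph{regular} partition $P(J,a)$ cuts off the leaves in $J$ and deletes the edge $y_ay_{a+1}$. Put $q=u(J)+a$ and
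\[
\rho=w(I\setminus J)=B-u(J)+\eps\sigma(J).
\]
The district of $o$ has weight $(2m+2a-1)\omega+\rho$. Removing $g_a$ from it leaves components of weight at most $(m+a-1)\omega+\rho$. Since $\rho\le\omega$, the vertex $g_a$ is a median of this district. Its distance to each item is $1-2\eps a$. The other vertices of the district contribute $\eps\psi(a)$ to the cost, where $\psi(a)$ depends only on $a$, $m$ and $\omega$. The district of $y_m$ has median $y_m$ and cost $m-1-a$. The remaining districts have cost $0$. Define $\phi(a)=\psi(a)-2aB-a^2$. Then
\begin{equation}\label{medcost}
\begin{split}
c&=m-1-a+(1-2\eps a)\rho+\eps\psi(a)\\
&=m-1+B-q+\eps\bigl(\sigma(J)+2au(J)+a^2+\phi(a)\bigr)+O(\eps^2).
\end{split}
\end{equation}
The load $L_2$ of the district of $y_m$ is given by (\ref{medloads}). The district of $o$ has load
\begin{equation}\label{medL}
L_1=Z-L_2-z(J)=D+q+\eta s(J)-\eps\phi(a).
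\end{equation}
Since $D$ is large, $L=\max\{L_1,L_2\}$. At $\eps=0$ we have
\[
c+L_1=\alpha+\eta s(J),\qquad c+L_2=\alpha-\eta s(J)-\bigl(r(J)+2a+\eta/2\bigr).
\]
By (\ref{S1}) and $a<m\le\eta/8$, the last bracket lies between $3\eta/8$ and $7\eta/8$. If $s(J)\ne0$, it follows that $c+L\ge\alpha+\eta/8\ge\alpha+1$ at $\eps=0$. If $s(J)=0$, then $L=L_1$ for small $\eps$, and (\ref{S2}), (\ref{medcost}) and (\ref{medL}) give
\[
c+L=\alpha+\eps q^2+O(\eps^2),\qquad L=D+q+O(\eps).
\]

\emph{Other partitions.} Let $\eps=0$, and consider a partition that is not regular. If it deletes no edge of the path $y_0,\dots,y_m$, then $L\ge z_o+z_{y_m}$. This sum differs from $2D$ by a number independent of $D$, so it exceeds $\alpha+1$. Otherwise at most $k-1$ items are cut off. With $K=\sum_{i\in I}|u_i+\eta s_i|$, the district of $o$ then has load at least
\[
Z-(D-\eta/2)-(k-1)A-K=D+A-K.
\]
This exceeds $\alpha+1$, because $A$ is large and $\alpha-D$ does not depend on $A$. As $c\ge0$, in both cases $c+L\ge\alpha+1$.

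So Lemma \ref{perturb} applies to the family of all $P(J,a)$ with $J$ admissible. Every $u(J)$ is a multiple of $m$. Hence $q$ takes at least $m\cdot m^{\lceil k/2\rceil}=m^{\lceil p/2\rceil}$ values.
\end{proof}

\section{Balanced $p$-maxian problem on a tree}

For the maxian problem the digit $a$ is chosen by cutting off a distant leaf, which becomes the facility of the largest district. This leaves one edge fewer for the items. We recover the loss with Lemma \ref{system}(ii). The edge between the two large districts will encode $s(J)$ and supply the term $\kappa s(J)^2$ in (\ref{S2}).

\begin{thm}\label{maxlow}
If $p\ge2$ and $n\ge2^p$, then $\Nmax(p,n)\ge\lfloor n/2^p\rfloor^{\lceil p/2\rceil}$.
\end{thm}

\begin{proof}
Let $m=\lfloor n/2^p\rfloor$. First suppose that $p\ge4$. Put $k=p-3$ and take the system of Lemma \ref{system}(ii), with length $\ell\le m-1$.

\emph{The tree.} There is a hub $o$ of weight $1$. The items and the vertices $g_0,\dots,g_{m-1},g^*$ are leaves adjacent to $o$. There is also a path $y_0,\dots,y_\ell,y_{\ell+1}=o$. The number of vertices is at most $m(2^k+1)+2\le n$. With $B=w(V)-kG$, the data are as follows.
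\[
\begin{array}{l|c|c|c}
\text{vertex}&\text{length}&\text{weight}&\text{load}\\ \hline
i\in I&0&G+u_i-\eps\sigma_i&2A-u_i-\eta s_i\\
g_a,\ 0\le a<m&\Lambda+2\eps a&a&A-a+\eps(a^2-2aB)\\
g^*&\Lambda+1&0&0\\
y_j,\ 0\le j\le\ell&0&0&\text{see (\ref{maxloads})}
\end{array}
\]
The loads of $y_0,\dots,y_\ell$ and $o$ are determined by
\begin{equation}\label{maxloads}
\begin{split}
z(\{y_0,\dots,y_h\})&=D-\eta/2+\eta h-\eps\kappa h^2\qquad(0\le h\le\ell),\\
Z&=2D-\eta/2+(2k+1)A.
\end{split}
\end{equation}
The constants $G,A,\Lambda,D$ are chosen in this order, each sufficiently large. All data are then nonnegative for small $\eps$.

Any two distinct vertices satisfy $d(v,x)=d(v,o)+d(o,x)$. So a district is best served by an outside vertex that is farthest from $o$. For small $\eps$ this vertex is $g^*$, except for the district $C^*$ that contains $g^*$. Therefore every partition satisfies
\begin{equation}\label{maxgeneral}
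c(P)=c_0+w(C^*)\Bigl(\Lambda+1-\max_{x\notin C^*}d(o,x)\Bigr)\ge c_0,
\end{equation}
where $c_0=-\sum_vw_v(d(v,o)+\Lambda+1)$. Put $\alpha=c_0+B+D$.

\emph{Regular partitions.} The \emph{regular} partition $P(J,a,h)$ cuts off a $k$-element set $J$ of items and the leaf $g_a$, and deletes the edge $y_hy_{h+1}$. Put $q=u(J)+a$. Then $o\in C^*$ and $w(C^*)=B-q+\eps\sigma(J)$. By (\ref{maxgeneral}),
\begin{equation}\label{maxcost}
\begin{split}
c&=c_0+(1-2\eps a)w(C^*)\\
&=c_0+B-q+\eps\bigl(\sigma(J)+2aq-2aB\bigr)+O(\eps^2).
\end{split}
\end{equation}
The load $L_2$ of the district of $y_0$ is given by (\ref{maxloads}). The load of $C^*$ is
\begin{equation}\label{maxL}
L_1=D+q+\eta(s(J)-h)+\eps(\kappa h^2-a^2+2aB).
\end{equation}
Since $D$ is large, $L=\max\{L_1,L_2\}$. Put $\delta=s(J)-h$. At $\eps=0$ we have
\[
c+L_1=\alpha+\eta\delta,\qquad c+L_2=\alpha-\eta\delta-\bigl(r(J)+a+\eta/2\bigr).
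\]
The last bracket again lies between $3\eta/8$ and $7\eta/8$. So if $\delta\ne0$, then $c+L\ge\alpha+1$ at $\eps=0$. If $\delta=0$, then $J$ is admissible, and $L=L_1=D+q+O(\eps)$ for small $\eps$. In this case (\ref{maxcost}), (\ref{maxL}) and (\ref{S2}) give
\begin{align*}
c+L&=\alpha+\eps\bigl(\sigma(J)+\kappa s(J)^2+2au(J)+a^2\bigr)+O(\eps^2)\\
&=\alpha+\eps q^2+O(\eps^2).
\end{align*}

\emph{Other partitions.} Let $\eps=0$, and consider a partition that is not regular. We must show that $(c-c_0)+L\ge D+B+1$. Note that $c\ge c_0$, and that $B$ does not depend on $A$, $\Lambda$ or $D$. There are three cases.

1. No edge of the path $y_0,\dots,y_{\ell+1}$ is deleted. Then $L\ge z_o+z_{y_0}$, which differs from $2D$ by a number independent of $D$. The inequality holds because $D$ is large.

2. None of $g_0,\dots,g_{m-1},g^*$ is cut off. Then $c-c_0\ge\Lambda+1$ by (\ref{maxgeneral}). Also $L\ge z_o$, and $z_o-D$ is independent of $\Lambda$ and $D$. The inequality holds because $\Lambda$ is large.

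3. Neither of the above holds. Then at most $k+1$ of the leaves in $I\cup\{g_0,\dots,g_{m-1},g^*\}$ are cut off, and at least one of them is not an item. If $k$ of them are items, the other is $g^*$, since the partition is not regular. If $j<k$ of them are items, then $2j+(k+1-j)\le2k$. In either case their total load is at most $2kA+K$, where $K=\sum_{i\in I}|u_i+\eta s_i|$. The district of $o$ therefore has load at least $D+A-\eta\ell-K$. The inequality holds because $A$ is large.

So Lemma \ref{perturb} applies to the family of all $P(J,a,s(J))$ with $J$ admissible. The number of values of $q$ is at least $m\cdot m^{\lfloor k/2\rfloor+1}=m^{\lceil p/2\rceil}$.

\emph{The cases $p=2,3$.} Put $k=p-2$ and use Lemma \ref{system}(i), in which all $s_i=0$. Omit the vertices $y_j$ and put $Z=D+(2k+1)A$. The tree is a star with at most $2m+2\le n$ vertices. A regular partition cuts off $k$ items and one $g_a$. Equations (\ref{maxcost}) and (\ref{maxL}) hold with $h=0$, and $L=L_1$. Cases 2 and 3, with $\ell=0$, cover all other partitions. Lemma \ref{perturb} gives $m\cdot m^{\lceil k/2\rceil}=m^{\lceil p/2\rceil}$ extreme points.
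\end{proof}

For fixed $p$, each constant in Sections 3--5 has only to exceed a polynomial in $m$ and the earlier constants. The same holds for $1/\eps$. Both families of instances can therefore be written with rational numbers of $O(\log n)$ bits.

For $p=2$, the optimal solutions above use leaves that are not ends of a diameter. This conflicts with \cite[Theorem 1]{FZ18}, which places the two facilities at those ends. The next example shows that this statement can fail when the best deleted edge is off the diameter.

\begin{exam}
Take a star with edge lengths $3,3,2$ and unit weights. The leaf on the short edge has service time $3$, and the other vertices have service time $1$. Deleting the short edge gives $(c,L)=(-17,3)$. Deleting a long edge gives $(-20,5)$. So the short edge must be deleted when $0<\lambda<2/5$. The large district then has total distance $12$ to the short leaf, and only $9$ to either end of the diameter.
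\end{exam}

\section{Upper bounds}

We split the deleted edges into two halves, as in the meet-in-the-middle method of Horowitz and Sahni \cite{HS74}. The halves interact through one facility and four inequalities. Once the facility is fixed, the points of the partitions form a Minkowski sum with side constraints. Convex hulls of such sums under planar linear constraints were studied by Bernholt et al.\ \cite{BEH09}. We remove our constraints by the standard decomposition used in range searching \cite{B80}.

\begin{lem}\label{cover}
Let $\mathcal H,\mathcal H'$ be nonempty finite sets, and let $M=|\mathcal H|+|\mathcal H'|$. Let $R\subseteq\mathcal H\times\mathcal H'$ be defined by $t$ inequalities, each comparing a function of the first entry with a function of the second. Then $R$ is a union of products $\mathcal H_j\times\mathcal H_j'$ with
\[
\sum_j(|\mathcal H_j|+|\mathcal H_j'|)\le M\lceil\log_2M\rceil^t.
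\]
\end{lem}

\begin{proof}
Write each inequality with the function of the first entry on the smaller side. Replace its $M$ numbers by distinct ranks of $\lceil\log_2M\rceil$ bits, breaking ties according to whether the inequality is strict. The inequality holds exactly when, for some binary string $\pi$, the first rank begins with $\pi0$ and the second with $\pi1$. Each choice of $t$ such strings defines a product contained in $R$, and these products cover $R$. An element occurs for at most $\lceil\log_2M\rceil^t$ choices.
\end{proof}

For a directed edge $e=(v,v')$, the \emph{branch} $T_e$ is the vertex set of the component containing $v'$ after $e$ is deleted. The components of $T-C$, for a district $C$, are the branches of the edges leaving $C$. Their number is the \emph{degree} of $C$.

\begin{thm}\label{upper}
For fixed $p\ge2$,
\[
\Nmed(p,n)=O(n^{\lfloor p/2\rfloor+1}\log^4n),\qquad \Nmax(p,n)=O(n^{\lceil p/2\rceil}\log^4n).
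\]
\end{thm}

\begin{proof}
Let $T$ have $n$ vertices. Put $k=p-1$ for the median problem and $k=p-2$ for the maxian problem. In both cases we must show that there are $O(n^{\lceil k/2\rceil+1}\log^4n)$ extreme points. For each extreme point, choose a partition $P$ that attains it and a district $C\in P$ with $z(C)=L(P)$.

A district is determined by the directed edges leaving it. By (E1), districts of degree at most $\lceil k/2\rceil+1$ therefore account for $O(n^{\lceil k/2\rceil+1})$ extreme points. From now on let $C$ have degree $\Delta\ge\lceil k/2\rceil+2$. Since $\Delta\le p-1\le k+1$, we have $k\ge2$ and $\Delta\ge3$.

\emph{Fixing the facility.} In the median problem, fix a median $x$ of $C$. There are $n$ possibilities, and we call all deleted edges \emph{free}.

In the maxian problem, choose in advance, for each directed edge $e$, a vertex $x_e\in T_e$ farthest from the tail of $e$. An optimal facility for $C$ lies in $T_{e_0}$ for some edge $e_0$ leaving $C$. All paths from $C$ to this branch pass through $e_0$, so $x=x_{e_0}$ is also optimal. Fix $e_0$, and hence $x$. There are $2(n-1)$ possibilities, and we call the deleted edges other than $e_0$ \emph{free}.

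In both problems $P$ has $k$ free edges. It remains to bound the number of extreme points for each of the $O(n)$ possibilities by $O(n^{\lceil k/2\rceil}\log^4n)$.

\emph{Splitting the partition.} Number the vertices $0,\dots,n-1$ in depth-first preorder and place them on a circle. Every branch is a rooted subtree or the complement of one, so it is an arc of this circle. List the $\Delta$ branches of $C$ in cyclic order. Let $k_i$ count the free edges that lie in the $i$th branch or join it to $C$. Then $\sum_ik_i=k$, and at least $\Delta-1>k/2$ of the $k_i$ are positive.

The partial sums just before the positive terms form a set $\Sigma$ of more than $k/2$ residues modulo $k$. Thus $\Sigma$ meets $\Sigma+\lfloor k/2\rfloor$. As $0<\lfloor k/2\rfloor<k$, some run of cyclically consecutive branches has exactly $\lfloor k/2\rfloor$ free edges. The complementary run has $\lceil k/2\rceil$.

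A \emph{half} $H$ is a nonempty sequence of disjoint branches in cyclic order, together with a set of deleted edges. This set consists of the edges defining the branches and possibly some edges inside them. It divides the union $V_H$ of the branches into districts. Let $c(H)$ be their total cost and $L(H)$ their largest load. The \emph{span} of $H$ is the arc from the start of its first branch to the end of its last. We represent it by integers with
\[
0\le\first(H)<n,\qquad \first(H)\le\last(H)<\first(H)+n.
\]
The two runs give halves $H,H'$ with disjoint spans. Name them so that $\first(H)<\first(H')$. Then
\begin{equation}\label{compat}
\begin{aligned}
\last(H)&<\first(H'),&\qquad L(H)&\le Z-z(V_H)-z(V_{H'}),\\
\last(H')&<\first(H)+n,&\qquad L(H')&\le Z-z(V_H)-z(V_{H'}).
\end{aligned}
\end{equation}

The \emph{type} of $(H,H')$ records the numbers of branches and of deleted edges in each half. In the maxian problem it also records which half has the branch $T_{e_0}$. There are $O(1)$ types. Fix one that occurs, and let $\mathcal H$ and $\mathcal H'$ be the sets of all halves that fit its first and second entry. A half is determined by its deleted edges up to $O(1)$ choices, and at most $\lceil k/2\rceil$ of these edges are not prescribed. Hence $|\mathcal H|+|\mathcal H'|=O(n^{\lceil k/2\rceil})$.

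\emph{Joining two halves.} Let $R$ be the set of pairs in $\mathcal H\times\mathcal H'$ that satisfy (\ref{compat}), and let $(H,H')\in R$. Its $\Delta$ branches are pairwise disjoint. Let $C'$ be the complement of their union, and let $T_e$ be one of them. If the tail of $e$ lay in another branch $T_{e'}$, then $e'$ would be the reverse of $e$. These two branches would cover $V$, which is impossible since $\Delta\ge3$. So all the tails lie in $C'$. Moreover $C'$ is connected, being an intersection of subtrees.

The pair thus defines a $p$-partition $P'$ with district $C'$, and $L(P')=z(C')$ by (\ref{compat}). The vertex $x$ is a feasible facility for $C'$. In the maxian problem this holds because $x\in T_{e_0}$.

Put $\gamma_v=w_vd(v,x)$ in the median problem and $\gamma_v=-w_vd(v,x)$ in the maxian problem. Define
\begin{align*}
y(H)&=\bigl(c(H)-\gamma(V_H),\,-z(V_H)\bigr),\\
y(H,H')&=(\gamma(V),Z)+y(H)+y(H').
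\end{align*}
The second coordinate of $y(H,H')$ is $L(P')$. The first is the cost of $P'$ when $C'$ is served from $x$, so it is at least $c(P')$. For the halves of $P$ itself, $y(H,H')=(c(P),L(P))$. Therefore each extreme point that we are counting is also extreme in the set $\{y(H,H'):(H,H')\in R\}$, and in every subset that contains it.

Apply Lemma \ref{cover} to $R$ with $t=4$. On each product $\mathcal H_j\times\mathcal H_j'$, the points $y(H,H')$ form a translate of $y(\mathcal H_j)+y(\mathcal H'_j)$. By (E3) this set has at most $|\mathcal H_j|+|\mathcal H_j'|$ extreme points. Summing over the products and the types gives $O(n^{\lceil k/2\rceil}\log^4n)$, as required.
\end{proof}

\section{Summary and conclusion}

For fixed $p$, the worst-case number of extreme points of the balanced $p$-maxian problem on a tree is $n^{\lceil p/2\rceil}$, up to a factor $O(\log^4n)$. The same holds for the balanced $p$-median problem when $p$ is odd. For $p=2,3$, Theorems \ref{medlow} and \ref{maxlow} match the number of all partitions, so both problems have the exact orders $\Theta(n)$ and $\Theta(n^2)$. For $p\ge5$, Example \ref{pareto} and Theorem \ref{upper} show that the largest nondominated sets are polynomially larger than the largest sets of extreme points.

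We have not determined the exponent of the median problem for even $p\ge4$. It lies between $p/2$ and $p/2+1$. The gap arises because a median, unlike a maxian facility, is not determined by one deleted edge. Our constructions also use unequal service times, and we do not know whether the same exponents can be reached with equal ones.

\end{document}
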